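# Escape Times and Positive Multipliers for εe-Pareto Solutions with Nonconvex Ordering Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We study multiplier rules for εe-Pareto solutions of continuous problems in Asplund spaces ordered by an arbitrary closed set $\Theta\ni0$. The multiplier must be nonnegative on a closed convex cone $C$ that contains $e$ but not $-e$. We prove that the best constant in such a rule, uniformly over equivalent norms, is the supremum of the times for which a path from $-\varepsilon e$ with velocities in $e+C$ can avoid $\Theta$. When $e\in\Theta$ and $\Theta$ generates $C$, the bound $\varepsilon/\lambda$ holds for all $\varepsilon$ if and only if $\Theta+\mathbb R_+e$ is a convex cone. Consequently, the refined rule of Bao and Pattanaik extends to their nonconvex examples and even to a totally disconnected ordering set, whereas their subdifferential rule for general ordering sets already fails for the epigraph of a parabola. For convex ordering sets we find the optimal replacement.

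**Keywords** vector optimization · nonconvex ordering sets · empty interior · multiplier rules · Ekeland variational principle

**Mathematics Subject Classification** 49J52 · 49J53 · 90C29

## 1 Introduction

A multiplier in vector optimization plays the role of a price. For this interpretation it should be nonnegative on the changes that count as improvements.

Let $Z$ be a Banach space and let $\Theta\subset Z$ be a closed set containing the origin. We write $z_1\le_\Theta z_2$ when $z_2-z_1\in\Theta$. Classically $\Theta$ is a convex cone with interior points, and multipliers come from separation. The positive cones of $\ell_p$ and $L_p$, $p<\infty$, have no interior points, which led Durea, Dutta and Tammer [8] to seek multipliers for approximate solutions. Given $\varepsilon>0$ and a unit vector $e$, a point $\bar x\in\Omega$ is an *εe-optimal solution* of $f:\Omega\to Z$ if
$$f(\bar x)-f(x)-\varepsilon e\notin\Theta\quad\text{for all }x\in\Omega.\tag{1.1}$$

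Bao and Pattanaik [4] state two kinds of necessary conditions for such solutions. Each provides a unit multiplier and a small subgradient, which we call the *residual*, within distance $\lambda$ of $\bar x$.

- Their Theorem 13 uses Fréchet subgradients, has the bound $\varepsilon/\lambda$, and gives a multiplier nonnegative on $\Theta$. It rests on a variational principle of Bao and Mordukhovich [1] and requires a convex cone.
- Their Theorem 9 uses limiting subgradients and has the bound $\varepsilon/(\lambda-\varepsilon)$. It is stated for every closed ordering set. A motivating example is the union of two rays.

Nonconvex ordering sets also occur in welfare economics [2]. Later work gives Ekeland principles [3] and necessary conditions for approximate solutions [9] under general domination structures. These results impose sufficient conditions on the order. We know of no earlier result that determines which ordering sets admit such a multiplier rule.

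Our aim is to determine these sets when the multipliers range over the dual of a convex cone $C$ with $e\in C\setminus(-C)$. Theorem 7 identifies the best constant, uniformly over equivalent norms, as an escape time. It assumes no convexity, transitivity, free disposal or interior points of $\Theta$. Theorem 11 turns this into an explicit test, valid in each fixed norm, when $e\in\Theta$ and $\Theta$ generates $C$: the set $\Theta+\mathbb R_+e$ must be a convex cone. The union of two rays passes this test. No proper closed subset that generates the positive cone of $L_p[0,1]$, $1<p<\infty$, passes it.

The criterion also shows that the subdifferential assertion of [4, Theorem 9] is false in its stated generality. Under the assumptions of Corollary 8, we find its exact range among sets that are normally regular at the origin. For other sets, our criterion is proved only to be sufficient for that assertion.

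Section 2 collects the tools. Section 3 proves the two criteria and gives examples. Section 4 finds the smallest possible sets of multipliers and the correct residual for convex ordering sets.

## 2 Preliminaries

We follow the notation of [13]. Throughout, $X$ and $Z$ are real Asplund spaces, $\Omega\subset X$ and $\Theta\subset Z$ are closed, $0\in\Theta$, and $\|e\|=1$. Closed unit balls are denoted by $\mathbb B$ and $\mathbb B^*$. For $A\subset Z$ put
$$A^+:=\{z^*\in Z^*\mid \langle z^*,a\rangle\ge0\text{ for all }a\in A\}.$$
An equivalent norm on $Z$ is *admissible* if $e$ is a unit vector for it. Condition (1.1) and the constructions below do not depend on the choice of equivalent norm.

**Definition 1 (normals).** The Fréchet normal cone $\hat N(a;A)$ at $a\in A$ consists of all $a^*$ such that
$$\langle a^*,u-a\rangle\le o(\|u-a\|)\quad\text{as }u\to a\text{ in }A.$$
The limiting normal cone $N(a;A)$ consists of the weak\* limits of sequences $a_k^*\in\hat N(a_k;A)$ with $a_k\to a$ in $A$. The set is *normally regular* at $a$ if the two cones agree.

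Closed convex sets are normally regular. If $\Theta$ is a cone or is convex, then $-\hat N(0;\Theta)=\Theta^+$. We write $\hat\partial\varphi$ for the Fréchet subdifferential of an extended-real-valued function $\varphi$.

**Definition 2 (coderivatives and subdifferentials).** For a continuous $f:\Omega\to Z$ put
$$\operatorname{epi}_\Theta f:=\{(x,f(x)+\theta)\mid x\in\Omega,\ \theta\in\Theta\},$$
$$\hat D^*f(y)(z^*):=\{y^*\mid (y^*,-z^*)\in\hat N((y,f(y));\operatorname{gph}f)\},$$
$$\hat\partial_\Theta f(y)(z^*):=\{y^*\mid (y^*,-z^*)\in\hat N((y,f(y));\operatorname{epi}_\Theta f)\}.$$
Replacing $\hat N$ by $N$ defines $D_N^*f$ and $\partial_\Theta f$.

Thus the constraint $\Omega$ is built into $f$. If $f$ is of class $C^1$ near an interior point $y$ of $\Omega$, both coderivatives equal $\{f'(y)^*z^*\}$.

The first assertion below follows from the definitions. The others are Theorem 2.33, Corollary 2.29 and Theorem 4.1 of [13].

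**Proposition 3** *The following hold in Asplund spaces.*

*(i) If $f$ is Lipschitz on $\Omega$, then $\hat D^*f(y)(z^*)=\hat\partial\langle z^*,f\rangle(y)$, where $\langle z^*,f\rangle:=+\infty$ off $\Omega$.*

*(ii) Let $\varphi_1$ be Lipschitz, let $\varphi_2$ be lower semicontinuous, and let $x^*\in\hat\partial(\varphi_1+\varphi_2)(y)$. For every $\eta>0$ there are $y_1,y_2\in y+\eta\mathbb B$ with*
$$x^*\in\hat\partial\varphi_1(y_1)+\hat\partial\varphi_2(y_2)+\eta\mathbb B^*.$$

*(iii) If $\varphi$ is proper and lower semicontinuous, the points $(x,\varphi(x))$ with $\hat\partial\varphi(x)\ne\emptyset$ are dense in its graph.*

*(iv) Let $F:X\rightrightarrows Z$ have closed graph and let $z\in F(y)$. Suppose that $\|x^*\|\ge c\|z^*\|$ for all Fréchet normals $(x^*,-z^*)$ to the graph at points near $(y,z)$. If $0<\kappa<c$, then $z+\kappa r\mathbb B\subset F(y+r\mathbb B)$ for all small $r>0$.*

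## 3 Main Results

We first name the necessary condition under study and the quantity that governs it.

**Definition 4 (multiplier rule).** Let $K\subset Z^*$ be a cone and let $\varrho>0$. The rule $R_\varepsilon(K,\varrho)$ is the following statement. For all $X$ and $\Omega$, every continuous $f:\Omega\to Z$, every εe-optimal solution $\bar x$, every $\lambda>0$ and every $c>\varrho/\lambda$, there are $y\in\Omega$, $z^*\in K$ and $y^*\in X^*$ with
$$\|y-\bar x\|<\lambda,\qquad\|z^*\|=1,\qquad y^*\in\hat D^*f(y)(z^*),\qquad\|y^*\|<c.\tag{3.2}$$

**Definition 5 (escape time).** Let $C\subset Z$ be a closed convex cone with $e\in C\setminus(-C)$. An *escape path of duration* $t\ge0$ is a continuous map $\gamma:[0,t]\to Z\setminus\Theta$ with $\gamma(0)=-\varepsilon e$, made of finitely many affine pieces whose velocities lie in $e+C$. The *escape time* $T_\varepsilon(\Theta,C)\in[0,\infty]$ is the supremum of these durations.

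If $-\varepsilon e\in\Theta$, there are no escape paths and no εe-optimal solutions, and we put $T_\varepsilon=0$. Since $\Theta$ is closed, every escape path can be prolonged. Its duration is therefore strictly less than $T_\varepsilon$.

The next lemma replaces [4, Lemma 8]. The proof given there translates the epigraph into itself by an element of $\Theta$, which requires $\Theta+\Theta\subset\Theta$.

**Lemma 6** *Let $f:\Omega\to Z$ be continuous, $y\in\Omega$ and $\theta\in\Theta$.*

*(a) If $(y^*,-z^*)\in\hat N((y,f(y)+\theta);\operatorname{epi}_\Theta f)$, then $-z^*\in\hat N(\theta;\Theta)$ and $y^*\in\hat D^*f(y)(z^*)$. The converse holds when $f$ is Lipschitz.*

*(b) If $y^*\in\partial_\Theta f(y)(z^*)$, then $-z^*\in N(0;\Theta)$ and $y^*\in D_N^*f(y)(z^*)$.*

*(c) If $C$ is a closed convex cone and $v\in C$, then*
$$\hat N((y,f(y)+v);\operatorname{epi}_Cf)\subset\hat N((y,f(y));\operatorname{epi}_Cf).$$

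*Proof.* The epigraph contains $\{y\}\times(f(y)+\Theta)$ and $\operatorname{gph}f+(0,\theta)$, which gives the first part of (a). Let $f$ be Lipschitz, and let $(x,f(x)+\theta')$ be at distance $r$ from $(y,f(y)+\theta)$. Then $\|x-y\|$, $\|f(x)-f(y)\|$ and $\|\theta'-\theta\|$ are all $O(r)$. Adding the two normal inequalities gives the converse.

If $(y_k,f(y_k)+\theta_k)\to(y,f(y))$, then $\theta_k\to0$, so (b) follows from (a). Part (c) follows from $\operatorname{epi}_Cf+(0,v)\subset\operatorname{epi}_Cf$. □

We can now state the main theorem. For $\Theta=C$ and $\varrho=\varepsilon$, assertions (b) and (c) are versions of known principles [1, 11]. The maximal point argument follows the pattern of Brezis and Browder [6]. We apply it to the set of points that escape paths can reach.

**Theorem 7** *Let $C$ be a closed convex cone with $e\in C\setminus(-C)$, and let $\varepsilon,\varrho>0$. The following are equivalent.*

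*(a) $T_\varepsilon(\Theta,C)\le\varrho$.*

*(b) Let $(M,d)$ be a complete metric space, $f:M\to Z$ continuous, $\bar x$ an εe-optimal solution with respect to $\Theta$, and $\lambda>0$. Then there is $y\in M$ with*
$$d(y,\bar x)<\lambda,\qquad f(y)+\tfrac\varrho\lambda d(y,\bar x)e\le_Cf(\bar x),$$
*such that no $x\ne y$ in some neighborhood of $y$ satisfies $f(x)+\frac\varrho\lambda d(x,y)e\le_Cf(y)$.*

*(c) The rule $R_\varepsilon(C^+,\varrho)$ holds for every admissible norm on $Z$.*

*When these hold, one can take $y^*\in\hat\partial_Cf(y)(z^*)$ in (3.2).*

*Proof.* (a)⇒(b). Put $\kappa:=\varrho/\lambda$ and $g(x):=f(\bar x)-f(x)-\varepsilon e$. By (1.1), $g$ takes no value in $\Theta$. Define a closed partial order on $M\times\mathbb R$ by
$$(x,t)\preceq(x',t')\iff \kappa d(x,x')\le t'-t\ \text{ and }\ g(x')-g(x)\in(t'-t)e+C.$$
Let $E$ be the set of pairs $(x,t)\succeq(\bar x,0)$ for which some escape path of duration $t$ ends at $g(x)$. Then $(\bar x,0)\in E$, and $t<\varrho$ on $E$. Moreover,
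$$(x,t)\in E,\quad (x,t)\preceq(x',t'),\quad [g(x),g(x')]\cap\Theta=\emptyset\quad\Longrightarrow\quad(x',t')\in E.\tag{3.3}$$
Indeed, if $t'=t$ then $x'=x$. If $t'>t$, append the segment and traverse it in time $t'-t$. Its velocity lies in $e+C$.

Starting from $(\bar x,0)$, choose an increasing sequence $(x_n,t_n)$ in $E$ with
$$t_{n+1}\ge\sup\{t\mid (x,t)\in E,\ (x_n,t_n)\preceq(x,t)\}-2^{-n}.$$
The $t_n$ converge, so the $x_n$ form a Cauchy sequence. The limit $(y,s)$ dominates every $(x_n,t_n)$. Since $g(x_n)\to g(y)\notin\Theta$, the segment $[g(x_n),g(y)]$ misses $\Theta$ for large $n$. Hence $(y,s)\in E$ by (3.3).

Any $(x,t)\in E$ dominating $(y,s)$ satisfies $t\le t_{n+1}+2^{-n}$ for all $n$. Thus $t=s$ and $x=y$, so $(y,s)$ is maximal in $E$. We also have $\kappa d(y,\bar x)\le s<\varrho$ and $f(\bar x)-f(y)\in se+C$. These give the two displayed properties in (b).

Suppose that $\|g(x)-g(y)\|<\operatorname{dist}(g(y),\Theta)$ and $f(x)+\kappa d(x,y)e\le_Cf(y)$. Then $(x,s+\kappa d(x,y))$ dominates $(y,s)$ and lies in $E$ by (3.3). Hence $x=y$.

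(b)⇒(c). Fix an admissible norm and data as in Definition 4. Apply (b) with $M=\Omega$, and call the resulting point $y_0$. Suppose that there are no $y\in\Omega$ with $\|y-\bar x\|<\lambda$, unit $z^*$, and $y^*\in\hat\partial_Cf(y)(z^*)$ with $\|y^*\|<c$.

By Lemma 6(c), Proposition 3(iv) then applies at $(y_0,f(y_0))$ to the mapping with graph $\operatorname{epi}_Cf$, with $\kappa=\varrho/\lambda$. For all small $r>0$ it yields $x\in\Omega$ such that
$$\|x-y_0\|\le r,\qquad f(y_0)-\kappa re\in f(x)+C.$$
Here $x\ne y_0$ because $-e\notin C$. Also $f(x)+\kappa\|x-y_0\|e\le_Cf(y_0)$, contrary to (b). So the required triple exists. Lemma 6(a), applied to $C$, gives $z^*\in C^+$ and $y^*\in\hat D^*f(y)(z^*)$.

(c)⇒(a). Suppose that $\gamma$ is an escape path of duration $\lambda>\varrho$, with velocities $v_1,\dots,v_n$. Choose $\delta\in(0,1]$ with $\delta\lambda<\operatorname{dist}(\gamma([0,\lambda]),\Theta)$. Let $\pi$ be the radial retraction of $Z$ onto $\lambda\mathbb B$. On $\Omega=X:=\mathbb R\times Z$, with the maximum norm, define the Lipschitz map
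$$f(t,z):=-\varepsilon e-\gamma(\min\{|t|,\lambda\})-\delta\pi(z).$$
Then $f(0)=0$, and the origin is εe-optimal by the choice of $\delta$.

Let $y=(t,z)$ with $\|y\|<\lambda$, and let $(a,w^*)\in\hat D^*f(y)(z^*)$. Use Proposition 3(i), first varying $z$ and then increasing $|t|$. This gives
$$w^*=-\delta z^*,\qquad |a|\ge\min_i\langle z^*,v_i\rangle.$$
Both relations pass to weak\* limits, so they hold for $D_N^*f$ too. Since $v_i\in e+C$, we obtain
$$\|y^*\|\ge\langle z^*,e\rangle+\delta\|z^*\|\quad\text{whenever }\|y\|<\lambda,\ z^*\in C^+,\ y^*\in D_N^*f(y)(z^*).\tag{3.4}$$

Keep the norm of $X$, and give the image space the admissible norm with unit ball $\operatorname{conv}([-e,e]\cup\delta\mathbb B)$. Its dual norm is $\max\{|\langle z^*,e\rangle|,\delta\|z^*\|\}$. By (3.4), every unit multiplier in $C^+$ now has residual at least $1$ on $\|y\|<\lambda$. Since $1>\varrho/\lambda$, the rule fails. □

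If $e+r\mathbb B\subset C$, then $\langle z^*,e\rangle\ge r\|z^*\|$ on $C^+$. In that case (3.4) places the best constant for the original norm between $rT_\varepsilon$ and $T_\varepsilon$.

We next apply the theorem to the two conditions of [4], formulated for Lipschitz maps $f:X\to Z$.

**(A)** If $\bar x$ is ε′e-optimal over $\Omega$ for some $\varepsilon'\in(0,\varepsilon)$, and $\lambda>0$, then there are $y_1\in X$ and $y_2\in\Omega$ with $\|y_i-\bar x\|<\lambda$, a unit $z^*\in-\hat N(0;\Theta)$, and
$$x^*\in\hat\partial_\Theta f(y_1)(z^*)+\hat N(y_2;\Omega)\quad\text{with }\|x^*\|<\varepsilon/\lambda.$$

**(B)** If $\bar x$ is εe-optimal over $X$, and $\lambda>\varepsilon$, then there are $y$ with $\|y-\bar x\|<\lambda$, a unit $z^*$, and
$$y^*\in\partial_\Theta f(y)(z^*)\quad\text{with }\|y^*\|<\varepsilon/(\lambda-\varepsilon).$$

Statement (A) is the conclusion of [4, Theorem 13], with the radius $\lambda$ obtained in its proof. Statement (B) is the subdifferential assertion of [4, Theorem 9].

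**Corollary 8** *Suppose that $-\hat N(0;\Theta)=C^+$, where $C$ is a closed convex cone with $e\in C\setminus(-C)$. Then (A) holds for all $\varepsilon>0$ and all admissible norms if and only if*
$$T_\varepsilon(\Theta,C)\le\varepsilon\quad\text{for all }\varepsilon>0.\tag{3.5}$$
*Condition (3.5) also implies (B) in the same generality. The converse holds if $\Theta$ is normally regular at $0$.*

*Proof.* Assume (3.5). Apply $R_{\varepsilon'}(C^+,\varepsilon')$ to $f|_\Omega$ with $c=\varepsilon/\lambda$. Split the subgradient by Proposition 3(i) and (ii), and use the converse in Lemma 6(a). This proves (A). Similarly, $R_\varepsilon(C^+,\varepsilon)$ with $c=\varepsilon/(\lambda-\varepsilon)$ proves (B).

Suppose now that $T_{\varepsilon'}>\varepsilon'$. The last part of the preceding proof gives $\lambda>\varepsilon'$, an admissible norm and an unconstrained Lipschitz problem. Its origin is ε′e-optimal, and all unit multipliers in $C^+$ have residual at least $1$ on $\|y\|<\lambda$. By Lemma 6(a), statement (A) fails with $\varepsilon=\lambda$.

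For the map $x\mapsto f(x/R)$, these residuals are at least $1/R$ on $\|y\|<R\lambda$. For large $R$ we have $1/R>\varepsilon'/(R\lambda-\varepsilon')$. Under normal regularity, Lemma 6(b) shows that (B) fails. □

When $Z$ is reflexive, $-\hat N(0;\Theta)$ always has the form $C^+$, so the hypothesis only concerns $e$.

**Example 9 (failure of (B)).** In the Euclidean plane let $e=(0,1)$ and $\Theta=\{z\mid z_2\ge\psi(z_1)\}$, where $\psi\ge0$ is of class $C^1$ and $\psi(0)=0$. This set is normally regular, and $C$ is the upper half-plane. An escape path rises at speed at least one and may move sideways arbitrarily fast. Hence
$$T_\varepsilon(\Theta,C)=\varepsilon+\sup\psi,$$
and (3.5) holds only for $\psi\equiv0$.

For $\psi(s)=s^2$ the failure can be checked directly. Let $f(x)=(x/\sqrt\varepsilon,x)$ on $\mathbb R$. The origin is εe-optimal because $x^2+\varepsilon x+\varepsilon^2>0$. By Lemma 6(b), the only possible unit multiplier is $(0,1)$, and its residual is $1$ at every point. Thus [4, Theorem 9] fails for $\lambda\ge2\varepsilon$. The example does not contradict the weaker assertion that uses $D_N^*f$ and a normal at an arbitrary point of $\Theta$.

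On the other hand, (3.5) does not even require $\Theta$ to contain an arc. The next construction uses the familiar diagonal argument with a universal family of functions.

**Example 10 (a totally disconnected ordering set satisfying (A) and (B)).** Let
$$Z=\mathbb R^m\times\mathbb R\quad(m\ge1),\qquad C=\{(v,s)\mid s\ge|v|\},\qquad e=(0,1).$$
For $k\in\mathbb Z$ let $H_k$ be the set of 1-Lipschitz maps $h:\mathbb R\to\mathbb R^m$ with $2^{-k-1}\le|h(0)|\le2^{-k}$. It is compact and metrizable under locally uniform convergence. Hence there is a continuous surjection $\alpha\mapsto h_\alpha$ onto $H_k$ from a Cantor set
$$D_k\subset\Big[1-\tfrac1{|k|+2},\,1-\tfrac1{|k|+3}\Big].$$
By the contraction principle, the equation $s=\alpha|h_\alpha(s)|$ has a unique solution $s_\alpha>0$, depending continuously on $\alpha\in D_k$. Put
$$\Theta_k:=\{(h_\alpha(s_\alpha),s_\alpha)\mid\alpha\in D_k\},\qquad\Theta:=\{0,e\}\cup\bigcup_{k\in\mathbb Z}\Theta_k.$$

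The point $(v,s)\in\Theta_k$ with parameter $\alpha$ satisfies $s/|v|=\alpha$, so $\Theta_k$ is homeomorphic to $D_k$. From $\big||v|-|h_\alpha(0)|\big|\le\alpha|v|$ we get
$$2^{-k-2}\le|v|\le(|k|+3)2^{-k}.$$
Thus $\Theta$ is closed. As a countable union of zero-dimensional compact sets, it is zero-dimensional [12, Chapter II] and hence totally disconnected.

Along nonzero points of $\Theta$ tending to $0$ we have $s/|v|\to1$, and constant maps $h$ supply every direction $v/|v|$. So the contingent cone of $\Theta$ at $0$ is the boundary of $C$. Taking polars gives $-\hat N(0;\Theta)=C^+$.

An escape path of duration $\varepsilon$ would end in $C$. It would therefore have the form $\{(h(s),s)\mid-\varepsilon\le s\le s_1\}$, with $h$ 1-Lipschitz and $s_1\ge|h(s_1)|$. Extend $h$ by constants to $\mathbb R$. If $h(0)=0$, the path meets $0\in\Theta$. Otherwise $h=h_\alpha$ for some $k$ and $\alpha\in D_k$. The function $s-\alpha|h(s)|$ is negative at $0$ and nonnegative at $s_1$, so the path meets $\Theta_k$. Both cases are impossible, which proves (3.5).

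We now turn to multipliers that are nonnegative on all of $\Theta$. Here the criterion becomes explicit, and no change of norm is needed.

**Theorem 11** *Let $e\in\Theta$, let $C$ be the closed convex cone generated by $\Theta$, and assume that $-e\notin C$. For the given norm on $Z$, the following are equivalent.*

*(a) $\Theta+\mathbb R_+e$ is a convex cone.*

*(b) $T_\varepsilon(\Theta,C)\le\varepsilon$ for all $\varepsilon>0$.*

*(c) $R_\varepsilon(\Theta^+,\varepsilon)$ holds for all $\varepsilon>0$.*

*When these hold, one can take $y^*\in\hat\partial_\Theta f(y)(z^*)$ in (3.2).*

*When they fail, there are $r,\kappa>0$ with the following property. For each $\varepsilon\in(0,r)$, the origin is an εe-optimal solution of a Lipschitz map $f:Z\to Z$ that is $C^\infty$ on $\|y\|<r$ and satisfies*
$$\|f'(y)^*z^*\|\ge\kappa\|z^*\|\quad\text{for all }\|y\|<r,\ z^*\in\Theta^+.\tag{3.6}$$

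*Proof.* We have $C^+=\Theta^+$. Separation gives $e^*\in C^+$ with $\langle e^*,e\rangle=1$. If $\theta_n+t_ne$ converges, with $\theta_n\in\Theta$ and $t_n\ge0$, applying $e^*$ shows that $(t_n)$ is bounded. Hence $\Theta+\mathbb R_+e$ is closed, and (a) means that $\Theta+\mathbb R_+e=C$.

We use, up to signs, the functional of Gerth and Weidner [10]:
$$h(z):=\sup\{s\in\mathbb R\mid z-se\in C\}\in[-\infty,\infty).$$
It satisfies $h\le e^*$, $h(0)=0$, $h(z+se)=h(z)+s$ and $\{h\ge s\}=se+C$. It is concave, positively homogeneous and upper semicontinuous. Consequently it is continuous on every segment on which it is finite.

(a)⇒(b). An escape path of duration $\varepsilon$ would stay in $-\varepsilon e+C$, where $h$ is finite. It would start with $h=-\varepsilon$ and end with $h\ge0$. So it would contain a point $z$ with $h(z)=0$. Then $z\in C$, and $z=\theta+se$ for some $\theta\in\Theta$ and $s\ge0$. Since $0=h(\theta)+s\ge s$, we get $z\in\Theta$, a contradiction.

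(b)⇒(c). Apply Theorem 7. Since $\operatorname{epi}_\Theta f\subset\operatorname{epi}_Cf$, we also have $\hat\partial_Cf\subset\hat\partial_\Theta f$.

Suppose finally that (a) fails. Take $z\in C\setminus(\Theta+\mathbb R_+e)$. Then $z-h(z)e\notin\Theta$. Proposition 3(iii), applied to $-h$, gives a point $z'$ at which $h$ has a supergradient $w^*$ and
$$b:=z'-h(z')e\notin\Theta.$$
We have $h(b)=0$, so $b\in C$. The translation property gives
$$h(u)\le\langle w^*,u-b\rangle\quad\text{for all }u\in Z.$$
Taking first $u=0$ and $u=2b$, then $u\in C$, and then $u=\pm e$, we find
$$\langle w^*,b\rangle=0,\qquad w^*\in C^+,\qquad\langle w^*,e\rangle=1.$$

Put $r:=\frac12\operatorname{dist}(b,\Theta)$ and let $0<\varepsilon<r$. Choose a nondecreasing $C^\infty$ function $\phi$ equal to $-1$ on $(-\infty,-\varepsilon]$ and to $0$ on $[0,\infty)$. Define
$$f(y):=y+\phi(\langle w^*,y\rangle)\,b\quad\text{for }\|y\|\le r,$$
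and extend $f$ to $Z$ by composing with the radial retraction onto $r\mathbb B$.

Suppose that $\theta:=-f(y)-\varepsilon e\in\Theta$ for some $\|y\|\le r$. Applying $w^*$ gives $\langle w^*,y\rangle\le-\varepsilon$. Then $\theta=b-y-\varepsilon e$ lies at distance less than $2r$ from $b$, which is impossible. So the origin is εe-optimal.

For $\|y\|<r$ and $z^*\in C^+$ we have
$$y^*:=f'(y)^*z^*=z^*+\beta w^*,\qquad \beta:=\phi'(\langle w^*,y\rangle)\langle z^*,b\rangle\ge0.$$
Evaluation at $e$ gives $\beta\le\|y^*\|$. Therefore $\|z^*\|\le(1+\|w^*\|)\|y^*\|$. This is (3.6) with $\kappa=(1+\|w^*\|)^{-1}$, and it contradicts (c) when $\varepsilon<\kappa r$. □

Thus either the full bound $\varepsilon/\lambda$ holds, or the worst residual on a fixed ball does not even tend to zero with $\varepsilon$.

**Corollary 12** *Let $\Theta\ne\{0\}$ be a closed cone whose closed convex hull $C$ is pointed. Then $R_\varepsilon(\Theta^+,\varepsilon)$ holds for all $\varepsilon>0$ and all unit $e\in\Theta$ if and only if $\Theta$ contains the boundary of $C$ relative to $Z_0:=\overline{\operatorname{span}}\,C$. If $C$ has empty interior in $Z_0$, this means that $\Theta$ is convex.*

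*Proof.* Every $z\in C$ is the sum of the relative boundary point $z-h(z)e$ and the vector $h(z)e\in\mathbb R_+e$. Sufficiency follows from Theorem 11.

Conversely, let $b\in C$ be a support point of $C$ in $Z_0$. Thus some nonzero $w^*\in Z_0^*$ is nonnegative on $C$ and vanishes at $b$. Choose a unit $e\in\Theta$ with $\langle w^*,e\rangle>0$. Theorem 11 gives $b=\theta+se$ with $\theta\in\Theta$ and $s\ge0$. Applying $w^*$ yields $s=0$, so $b\in\Theta$. Support points are dense in the relative boundary by the Bishop–Phelps theorem [5]. □

For linearly independent $a$ and $b$, the set $\mathbb R_+a\cup\mathbb R_+b$ is the relative boundary of its convex hull. So (A) holds for both nonconvex examples in the introduction of [4].

In $L_p[0,1]$, $1<p<\infty$, a single direction already forces convexity. Suppose that $\Theta\subset L_p^+$ and $\Theta+\mathbb R_+e=L_p^+$. A nonnegative function that vanishes on a subset of $\{e>0\}$ of positive measure must then belong to $\Theta$. Such functions are dense in $L_p^+$, so $\Theta=L_p^+$.

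**Corollary 13** *In the setting of Theorem 11, let $\Theta$ be convex. Then (B) holds for all $\varepsilon>0$, in the given norm, if and only if $\Theta+\mathbb R_+e$ is a cone. In that case it holds for all continuous $f$.*

*Proof.* The set $\Theta+\mathbb R_+e$ is convex. If it is a cone, apply Theorem 11 with $c=\varepsilon/(\lambda-\varepsilon)$. Otherwise, Lemma 6(b) and the equality $-N(0;\Theta)=\Theta^+$ show that (3.6) contradicts (B) for $\lambda=r$ and small $\varepsilon$. □

## 4 Revised Necessary Conditions with Smallest Multiplier Sets

When positive multipliers are unavailable, one must enlarge either the set of multipliers or the residual. Linear problems give a lower bound for both.

**Lemma 14** *Let $\|w^*\|=1$, $\inf\{\langle w^*,a\rangle\mid a\in\Theta+\varepsilon e\}>0$, and $L>0$. There is a problem with an $L$-Lipschitz objective and an εe-optimal solution such that*
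$$\|y^*\|\ge L\operatorname{dist}(z^*,\mathbb R_+w^*)\quad\text{whenever }y^*\in\hat D^*f(y)(z^*).$$
*Hence $w^*$ belongs to every norm-closed cone $K$ for which $R_\varepsilon(K,\varrho)$ holds with some $\varrho$.*

*Proof.* Take $f(x)=Lx$ on $\Omega=\{x\in Z\mid\langle w^*,x\rangle\ge0\}$. The origin is εe-optimal, and $\hat D^*f(y)(z^*)\subset Lz^*-\mathbb R_+w^*$.

Letting $\lambda\to\infty$ in the rule gives unit $z_n^*\in K$ and $t_n\ge0$ with $\|z_n^*-t_nw^*\|\to0$. Then $t_n\to1$, so $w^*\in K$. □

For convex ordering sets this lower bound is attained. The proof uses the cone spanned by a convex set, in the spirit of the multidirectional mean value inequalities of Clarke and Ledyaev [7].

**Theorem 15** *Let $\Theta$ be convex, let $-\varepsilon e\notin\Theta$, and put $K_\varepsilon:=(\Theta+\varepsilon e)^+$.*

*(a) The rule $R_\varepsilon(K_\varepsilon,\varepsilon)$ holds. Every norm-closed cone $K$ satisfying $R_\varepsilon(K,\varrho)$ for some $\varrho$ contains $K_\varepsilon$.*

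*(b) For a cone $K\ne\{0\}$ in $Z^*$, put*
$$\mu:=\sup_{w^*\in K_\varepsilon,\ \|w^*\|=1}\ \ \inf_{z^*\in K,\ \|z^*\|=1}\operatorname{dist}(z^*,\mathbb R_+w^*).$$
*If $f$ is $L$-Lipschitz, $\bar x$ is εe-optimal and $\lambda>0$, then (3.2) can be satisfied with $z^*\in K$ for every $c>2\varepsilon/\lambda+L\mu$. The number $\mu$ cannot be replaced by a smaller one.*

*Proof.* (a) Put $A:=\Theta+\varepsilon e$ and $C:=\operatorname{cl}(\mathbb R_+A)$. Then $C^+=K_\varepsilon$ and $e\in C$. Since $0\notin A$, some $w_0^*$ has positive infimum on $A$. It follows that $-e\notin C$.

The cone $C$ is the union of the closed sets
$$P:=\operatorname{cl}([0,1]A),\qquad Q:=\operatorname{cl}([1,\infty)A).$$
If $a,a'\in A$ and $0\le s\le1\le t$, the segment $[sa,ta']$ meets $A$ by convexity. Passing to limits gives $P\cap Q\subset A$. Convexity also gives $\varepsilon e+C\subset Q$.

If $\gamma$ were an escape path of duration $\varepsilon$, then $\gamma+\varepsilon e$ would run in $P\cup Q$ from $0\in P$ to a point of $Q$. By connectedness it would meet $A$, which is impossible. Hence $T_\varepsilon(\Theta,C)\le\varepsilon$, and Theorem 7 gives the rule.

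Functionals with positive infimum on $A$ are norm dense in $K_\varepsilon$, as one sees by adding small multiples of $w_0^*$. Lemma 14 now proves minimality.

(b) Let $\eta>0$. Part (a) gives $y\in\Omega$ with $\|y-\bar x\|<\lambda$ and a unit $w^*\in K_\varepsilon$ such that $\langle w^*,f\rangle$ has a Fréchet subgradient at $y$ of norm less than $\varepsilon/\lambda+\eta$.

The distance from a unit vector to $\mathbb R_+w^*$ is attained at some $tw^*$ with $t\in[0,2]$. We can therefore choose a unit $z^*\in K$ and $t\in[0,2]$ with $\|z^*-tw^*\|<\mu+\eta$. Then $y$ is a local minimizer of
$$\langle z^*,f\rangle+c'\|\cdot-y\|,\qquad c':=2(\varepsilon/\lambda+\eta)+L(\mu+\eta).$$
For small $\eta$ we have $c'<c$, and Proposition 3(i) and (ii) give (3.2) at a nearby point.

The inner infimum in the definition of $\mu$ is 2-Lipschitz in the unit vector $w^*$. Its supremum is therefore unchanged if we use only functionals with positive infimum on $A$. Lemma 14, with $\lambda$ large, shows that $\mu$ is optimal. □

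For the parabola of Example 9, the cone $K_\varepsilon$ is generated by $(\pm2\sqrt\varepsilon,1)$. With $K=\Theta^+$ we obtain
$$\mu=\frac{2\sqrt\varepsilon}{\sqrt{1+4\varepsilon}}.$$
Positive multipliers thus force a residual of order $L\sqrt\varepsilon$ as $\varepsilon\downarrow0$, however large $\lambda$ is.

For nonconvex cones, a best set of multipliers need not exist at all.

**Corollary 16** *In the setting of Theorem 11, let $\Theta$ be a cone. Consider the norm-closed cones $K$ for which $R_\varepsilon(K,\varepsilon)$ holds for all $\varepsilon>0$. Their intersection is $\Theta^+$. There is a smallest such cone if and only if $\Theta+\mathbb R_+e$ is convex.*

*Proof.* By Lemma 14, each such $K$ contains all $w^*\in\Theta^+$ with $\langle w^*,e\rangle>0$. These are dense in $\Theta^+$, so $\Theta^+\subset K$.

Let $\theta\in\Theta$. An εe-optimal solution for $\Theta$ is also one for its subset $\mathbb R_+e\cup\mathbb R_+\theta$, and this subset satisfies Theorem 11(a). Hence $\{e,\theta\}^+$ belongs to the family. The intersection of these cones over $\theta\in\Theta$ is $\Theta^+$.

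A smallest member therefore exists exactly when $\Theta^+$ itself belongs to the family. By Theorem 11, this is equivalent to the convexity of $\Theta+\mathbb R_+e$. □
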